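# The Price of Data Reuse: Sharp Excess Risk Bounds for Arbitrary Data-Dependent Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-dependent oracle answers all gradient queries from a single random data set. For smooth and strongly convex learning with such an oracle, Scaman, Even, Le Bars and Massoulié bounded the minimax excess risk from below by the error of estimating *one* gradient, and from above by the error of estimating *all* gradients at once. The two errors can be arbitrarily far apart, and they were reconciled only for deterministic and i.i.d. oracles. We prove an upper bound in terms of the first error that holds for every oracle, and we determine the factor that must be paid. At constant confidence, in dimension $d$ and with condition number $\kappa\ge2$, the worst-case factor is of order $d\exp(-\Theta(\log^*d/\sqrt\kappa))$, where $\log^*$ is the iterated logarithm. In expectation, a second moment of the estimation error gives no finite bound, even for $d=1$. Any moment of order $p>2$ does. For $\kappa\le e^{\sqrt d}$ the extra cost is $\kappa^{2/p}$, which is optimal up to a factor $\log\kappa$.

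## 1 INTRODUCTION

A learning algorithm that minimizes a population risk $\mathcal L(x)=\mathbb E_{\xi\sim\mathcal D}[\ell(x,\xi)]$ usually computes all its gradients from the same data. Its iterates then depend on these data, and a gradient estimator that is accurate at every fixed point may fail at the points actually visited. How much harder is it to minimize $\mathcal L$ than to estimate one of its gradients?

Scaman et al. (2024) introduced data-dependent oracles to treat this question across learning scenarios. For $\mu$-strongly convex and $L$-smooth risks, their general result (Propositions 1 and 3 there) bounds the minimax excess risk by

$$\frac{\sigma_{\mathcal G,2}^2}{2\mu}\;\le\;\varepsilon_{\rm sc}\;\le\;\frac{\sigma_{2,\mathcal G}^2}{2\mu}.\tag{1}$$

Here $\sigma^2_{\mathcal G,2}$ is a *pointwise* error, namely a supremum of mean square errors. The quantity $\sigma^2_{2,\mathcal G}$ is a *uniform* error, with the supremum inside the expectation. The uniform error can stay constant while the pointwise error vanishes. They close this gap for deterministic oracles, and narrow it for i.i.d. oracles by spending fresh samples at each step. For a general oracle no fresh samples exist, and we know of no earlier sharp bound in terms of the pointwise error.

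The closest other work is in adaptive data analysis, where noise is added to answers to make data reusable (Dwork et al., 2015; Feldman and Steinke, 2018). Bassily and Freund (2016) and Kontorovich et al. (2022) allow correlated data, provided each query is concentrated. Rapoport et al. (2025) bound from above and below the number of such queries that noise addition can answer. Livni (2022) studies how many i.i.d. samples are needed to supply gradient descent with accurate gradients. These works measure the accuracy of the answers to a given number of queries. Here the number of queries is unlimited, only the final risk matters, and the lower bounds must hold against all algorithms.

**Contributions.** We determine the worst-case ratio between the excess risk and the pointwise estimation error.

- We give an **upper bound for arbitrary oracles**. At constant confidence, an excess risk $O(d\,\sigma_{\mathcal G,2}^2/\mu)$ is achievable whatever the condition number $\kappa=L/\mu$. No independence is assumed, and the uniform error may be infinite.
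- We find the **dependence on the dimension**. The factor $d$ improves to $d\exp(-\log^*d/(4\sqrt\kappa))$, and a lower bound of the same form holds, with another constant in the exponent. For fixed $\kappa$, the ratio is thus $o(d)$ but eventually exceeds $d/\log\cdots\log d$ for any fixed number of logarithms.
- We locate the **moment threshold for bounds in expectation**. With two moments, the upper bound in (1) can be attained up to a constant while the lower bound is arbitrarily smaller. With $p>2$ moments, the pointwise error controls the expected excess risk.
- We derive **new bounds for dependent samples and i.i.d. oracles**.

**Outline of the paper.** Section 2 recalls the setting, Section 3 states the bounds, and Section 4 applies them. All proofs are in the appendix.

**Notations.** The norm $\|\cdot\|$ is Euclidean, $t_+=\max(t,0)$, and $f^*=\inf f$. Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(j+1)=e^{\mathrm{tow}(j)}$, and

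$$\log^*d=\min\{j\ge0:\mathrm{tow}(j)\ge d\},\qquad \omega=\frac{\log^*d}{\sqrt\kappa}.$$

The positive constants $c,C$ are universal, and $c_p,C_p$ depend only on $p$. They may change from line to line.

## 2 PROBLEM SETUP

We use the framework of Scaman et al. (2024).

### 2.1 Statistical learning with data-dependent oracles

A *problem* consists of a distribution $\mathcal D$ on a space $\Xi$, a class $\mathcal G$ of functions $\Xi\to\mathbb R^d$, and an oracle $\mathsf O(g,z)$ with a random seed $z$. Write $\nabla\ell_x$ for the map $\xi\mapsto\nabla_x\ell(x,\xi)$, and let $\mathsf E_{\mathcal D}(g)=\mathbb E_{\xi\sim\mathcal D}[g(\xi)]$. The class $\mathcal F_{\rm sc}$ contains the losses whose population risk is $\mu$-strongly convex and $L$-smooth, and for which $\nabla\ell_x\in\mathcal G$ for all $x$. As in that work, it is understood that $\nabla\mathcal L(x)=\mathsf E_{\mathcal D}(\nabla\ell_x)$ and that $\mathsf O(\nabla\ell_x,z)$ is jointly measurable in $(x,z)$.

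The seed $z$ is drawn once. An algorithm $\mathsf A$ knows the problem, $\mu$ and $L$, and has its own independent randomness. It adaptively queries points $x$, observes $\mathsf O(\nabla\ell_x,z)$, and returns a point $x_{\mathsf A}$. There is no bound on the number of queries, but an algorithm that does not stop has infinite loss.

A problem is *translation invariant* if $\mathcal G$ is closed under adding constants $a\in\mathbb R^d$, and $\mathsf O(g+a,z)$ is a measurable function of $\mathsf O(g,z)$ and $a$. The lower bound in (1) assumes this property. All our hard problems have it, and our upper bounds do not need it.

### 2.2 Minimax excess risk

We consider the minimax excess risk in expectation and at confidence $1-\delta$:

$$\varepsilon_{\rm sc}=\inf_{\mathsf A}\sup_{\mathcal F_{\rm sc}}\mathbb E[\mathcal L(x_{\mathsf A})-\mathcal L^*],\qquad 
\varepsilon^\delta_{\rm sc}=\inf\Big\{\epsilon:\ \exists\mathsf A,\ \sup_{\mathcal F_{\rm sc}}\mathbb P\big(\mathcal L(x_{\mathsf A})-\mathcal L^*>\epsilon\big)\le\delta\Big\}.$$

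### 2.3 Minimax estimation error

For $p\ge2$, the pointwise and uniform errors are

$$\sigma_{\mathcal G,p}=\inf_\varphi\,\sup_{g\in\mathcal G}\big(\mathbb E\|\mathsf E_{\mathcal D}(g)-\varphi(\mathsf O(g,z))\|^p\big)^{1/p},\qquad
\sigma_{2,\mathcal G}=\inf_\varphi\big(\mathbb E\sup_{g\in\mathcal G}\|\mathsf E_{\mathcal D}(g)-\varphi(\mathsf O(g,z))\|^2\big)^{1/2}.$$

The infima run over measurable estimators, and the last supremum is a lattice supremum.

**Definition 1 (Price of data reuse).** Let $R_p(d,\kappa)$ and $R^\delta_p(d,\kappa)$ be the suprema of $\mu\,\varepsilon_{\rm sc}/\sigma^2$ and $\mu\,\varepsilon^\delta_{\rm sc}/\sigma^2$ over all $\mu,\sigma>0$ and all translation-invariant problems in dimension $d$ with $L=\kappa\mu$ and $\sigma_{\mathcal G,p}\le\sigma$.

For deterministic oracles, (1) gives $\mu\,\varepsilon_{\rm sc}/\sigma_{\mathcal G,p}^2=1/2$. Anything above a constant in $R_p$ is therefore due to the randomness of the reused data.

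## 3 SHARP EXCESS RISK BOUNDS FOR ARBITRARY ORACLES

Our main result combines Propositions 1 to 3 below.

**Theorem 1.** *Let $d\ge1$ and $\kappa\ge2$.*

1. *For $p\ge2$ and $e^{-2d}\le\delta\le1/4$,*
$$c_p\,\frac{d\,e^{-C\omega}}{\delta^{2/p}}\;\le\;R_p^\delta(d,\kappa)\;\le\;C_p\,\frac{d\,e^{-\omega/4}}{\delta^{2/p}}.$$
2. *For $p>2$ and $\kappa\le e^{\sqrt d}$,*
$$c_p\,d\,e^{-C\omega}\,\frac{\kappa^{2/p}}{\log\kappa}\;\le\;R_p(d,\kappa)\;\le\;C_p\,d\,e^{-\omega/4}\,\kappa^{2/p}.$$
3. $R_2(d,\kappa)=+\infty$.

In particular, in this range of $\delta$ we have $R_2^\delta=\Theta(d/\delta)$ as soon as $\kappa\ge(\log^*d)^2$. For fixed $\kappa\ge2$ and $p>2$, we have $R_p=d\cdot2^{-\Theta(\log^*d)}$ as $d\to\infty$.

### 3.1 Lower bounds

We first show that the two sides of (1) cannot be brought together without changing the criterion or the moment.

**Proposition 1.** *Let $d\ge1$, $\kappa\ge2$, $\sigma>0$ and $N\in\mathbb N^*$. Some translation-invariant problem satisfies*

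$$\sigma^2_{\mathcal G,2}\le\sigma^2,\qquad\sigma^2_{2,\mathcal G}\le N\sigma^2,\qquad\varepsilon_{\rm sc}\ge\frac{N\sigma^2}{24\mu}.$$

In the proof, the oracle hides the minimizer at one of $N$ scales, chosen at random. The algorithm pays for every scale, while a fixed point sees the errors of at most one.

The next result shows that the dimension enters even at constant confidence, and for every finite moment.

**Proposition 2.** *Let $d\ge1$, $\kappa\ge2$, $p\ge2$ and $\sigma>0$.*

*(a) For each $\delta\in(0,1/4]$, some translation-invariant problem with $\sigma_{\mathcal G,p}\le\sigma$ satisfies*

$$\varepsilon^\delta_{\rm sc}\ge c_p\,d\,e^{-C\omega}\,\frac{\sigma^2}{\mu\,\delta^{2/p}}.$$

*(b) If $\kappa\le e^{\sqrt d}$, some translation-invariant problem with $\sigma_{\mathcal G,p}\le\sigma$ satisfies*

$$\varepsilon_{\rm sc}\ge c_p\,d\,e^{-C\omega}\,\frac{\kappa^{2/p}}{\log\kappa}\,\frac{\sigma^2}{\mu}.$$

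The hard objectives are weighted versions of the quadratic chain of Nesterov (2004), with random directions and flat zones as in Woodworth and Srebro (2016). Such chains normally delay an algorithm, which is useless when queries are unlimited. We instead let the oracle display *two* chains, the true one and a decoy, in a single vector field.

The first directions of the two chains differ by about $d^{-1/2}$. By concentration on the sphere, a fixed point is unlikely to be on the decoy's side at one link. This lets the next directions differ exponentially more, on the scale $d^{-1/2}$. After $O(\log^*d)$ links the minimizers are far apart.

### 3.2 Upper bounds

**Proposition 3.** *For every problem, every $\kappa\ge1$, $p\ge2$ and $\delta\in(0,1)$,*

$$\varepsilon^\delta_{\rm sc}\le C_p\Big(d+\log\frac1\delta\Big)e^{-\omega/4}\,\frac{\sigma_{\mathcal G,p}^2}{\mu\,\delta^{2/p}}.\tag{2}$$

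*If $p>2$, then also*

$$\varepsilon_{\rm sc}\le C_p\,(d+\log\kappa)\,e^{-\omega/4}\,\kappa^{2/p}\,\frac{\sigma_{\mathcal G,p}^2}{\mu}.\tag{3}$$

Algorithm 1 achieves (2). It uses $\hat g(x)=\varphi(\mathsf O(\nabla\ell_x,z))/\mu$ for a nearly optimal estimator $\varphi$. All the vectors $N_t$ and $N_{j,i}$ are independent standard Gaussians in $\mathbb R^d$.

> **Algorithm 1** (Masked descent with an accelerated finish). Parameters: $s>0$ and $\eta\in(0,1)$.
>
> *Phase 1.*
> 1. Set $Y_0=\hat g(0)+sN_0$, $\;t_0=\lceil16\kappa\rceil$, $\;T=t_0\lceil2+\|Y_0\|/s\rceil$ and $x_{t_0}=0$.
> 2. For $t=t_0,\dots,T$, set $Y_t=\hat g(x_t)+s\sqrt T\,N_t$ and $x_{t+1}=x_t-\frac4tY_t$.
> 3. Set $\bar x=\sum_{t=t_0}^Ttx_t\big/\sum_{t=t_0}^Tt$.
>
> *Phase 2.*
>
> 4. Set $k=\lfloor(\log^*d)/4\rfloor$. If $k<\max(4,\sqrt\kappa)$, return $\bar x$.
> 5. Set $h=se^{-k}$, $\;M=\lceil(3kd/\eta)^2\rceil$ and $\hat x_0=\hat y_0=\bar x$.
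> 6. For $j=0,\dots,k-1$, set
> $$\hat x_{j+1}=\hat y_j-\frac1{\kappa M}\sum_{i=1}^M\hat g(\hat y_j+hN_{j,i}),\qquad\hat y_{j+1}=\hat x_{j+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(\hat x_{j+1}-\hat x_j).$$
> 7. Return $\hat x_k$.

Phase 1 adds enough noise for its trajectory to be nearly independent of $z$. The noise variance grows with $T$ at exactly the rate that averaging removes, which is why $\kappa$ costs nothing. Comparing a noisy run with an ideal run fed by population values is the idea of typical stability (Bassily and Freund, 2016). Our comparison uses a truncated process, like the hybrid mechanism of Rapoport et al. (2025). It evaluates errors along the ideal trajectory, as Chen et al. (2023) do for diffusion models.

Phase 2 runs accelerated descent on a Gaussian smoothing of the risk (Duchi et al., 2012), and its iterates do depend on $z$. We control this dependence through the density ratio of nearby Gaussians, a device also used by Bubeck et al. (2019). The resulting error bound grows like a tower of exponentials, which leaves room for order $\log^*d$ steps.

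Finally, (3) follows by running Algorithm 1 at several scales and selecting an output in the manner of Lepski (1991).

## 4 APPLICATIONS

### 4.1 Supervised and transfer learning with dependent samples

Let $\mathsf O(g,z)=(g(\xi_1),\dots,g(\xi_n))$, where each $\xi_i$ has law $\mathcal D'$. Let $\mathcal G_{\rm Bnd}$ be the class of measurable functions whose range lies in some ball of radius $B$.

**Proposition 4.** *Let $\mathcal G=\mathcal G_{\rm Bnd}$ and $\Delta_n=\frac{B^2}{\mu}\big(d_{\rm TV}(\mathcal D,\mathcal D')^2+\frac1n\big)$. If the samples are pairwise independent, then*

$$\varepsilon^\delta_{\rm sc}\le C\,\frac{d+\log(1/\delta)}{\delta}\,\Delta_n .$$

*If they are 4-wise independent, then $\varepsilon_{\rm sc}\le C\sqrt\kappa\,(d+\log\kappa)\,\Delta_n$. In contrast, if $\mathcal D=\mathcal D'$ is uniform on $[0,1]$, then $\sigma_{2,\mathcal G}\ge B/2$ for every $n$.*

**Comparison with the literature.** Scaman et al. (2024) obtain the rate $\Delta_n$, up to a factor $\kappa$, for mutually independent samples. Under limited independence, only their general bound (1) applies, and by the last claim it does not decrease with $n$. Sample splitting does not help either, since two pairwise independent samples may determine all the others.

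### 4.2 I.i.d. oracles

Let $\mathsf O_n$ consist of $n$ copies of an oracle with i.i.d. seeds, and let $\sigma_n$ be the value of $\sigma_{\mathcal G,2}$ for $\mathsf O_n$.

**Proposition 5.** *For all integers $p\ge3$ and $n\ge2p$, the oracle $\mathsf O_n$ satisfies*

$$\varepsilon_{\rm sc}\le C_p\,(d+\log\kappa)\,\kappa^{2/p}\,\frac{\sigma^2_{\lfloor n/(2p)\rfloor}}{\mu}.$$

**Comparison with the literature.** Proposition 4 of Scaman et al. (2024) evaluates the estimation error at a sample size of order $n/(\kappa\log n)$, and needs a finite uniform error for its warm-up. Proposition 5 keeps a constant fraction of the sample and involves no uniform error. For fixed $d$ and $\kappa$, it gives $\varepsilon_{\rm sc}=\Theta(\sigma_n^2/\mu)$ for every translation-invariant problem with $\sigma_{\lfloor n/6\rfloor}=O(\sigma_n)$. Their bound is dimension-free, and remains preferable when $d$ is large.

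## 5 CONCLUSION

The error of estimating a single gradient controls the excess risk for every data-dependent oracle. Two moments suffice at a given confidence, and any higher moment suffices in expectation. The worst-case price is linear in the dimension, up to a factor exponential in $\log^*d/\sqrt\kappa$ that appears in both the upper and the lower bound.

We have not identified the constant in this exponent, and a factor $\log\kappa$ remains open in expectation. Our hard oracles are built for the purpose, so particular oracles may have a smaller price. Unlike (1), our upper bounds use convexity, and we do not claim them under the Polyak–Łojasiewicz condition.

## A Proofs of Section 3.1

### A.1 From random vector fields to oracles

**Lemma 1.** *Let $\Theta\subset\mathbb R^q$ be a Borel set, let $(f_\theta)_{\theta\in\Theta}$ be $\mu$-strongly convex and $L$-smooth, and let $\zeta_\theta(x,z)\in\mathbb R^d$ be jointly measurable. There is a translation-invariant problem with*

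$$\sigma_{\mathcal G,p}^p\le\sup_{\theta,x}\mathbb E\|\zeta_\theta(x,z)\|^p,\qquad\sigma^2_{2,\mathcal G}\le\mathbb E\sup_{\theta,x}\|\zeta_\theta(x,z)\|^2,$$

*in which each $f_\theta$ is the risk of a loss in $\mathcal F_{\rm sc}$ whose observation at $x$ is $\nabla f_\theta(x)+\zeta_\theta(x,z)$.*

*Proof.* Let $\mathcal D$ be uniform on $\Xi=\{0,\dots,q\}\times\{\pm1\}$, and let $\mathcal G$ contain all functions. Put $D_i(g)=(g(i,1)-g(i,-1))/2$, and let $\theta(g)$ list the first coordinates of $D_1(g),\dots,D_q(g)$. Define

$$\mathsf O(g,z)=\mathsf E_{\mathcal D}(g)+\zeta_{\theta(g)}(D_0(g),z),$$

with $\zeta_\theta=0$ for $\theta\notin\Theta$. Then $\mathsf O(g+a,z)=\mathsf O(g,z)+a$, and the identity estimator gives both error bounds. Finally, take

$$\ell(x,(0,\pm1))=f_\theta(x)\pm\tfrac12\|x\|^2,\qquad \ell(x,(i,\pm1))=f_\theta(x)\pm\theta_ix_1\quad(i\ge1).$$

This loss has risk $f_\theta$, and it satisfies $D_0(\nabla\ell_x)=x$ and $\theta(\nabla\ell_x)=\theta$. ∎

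It therefore suffices to describe the *field* $\nabla f_\theta+\zeta_\theta(\cdot,z)$. The output of an algorithm depends only on this field and on its own randomness.

Replacing $f_\theta(x)$ by $\mu a^2f_\theta(x/a)$ and $\zeta_\theta(x,z)$ by $\mu a\,\zeta_\theta(x/a,z)$ multiplies excess risks by $\mu a^2$ and errors by $\mu a$. We may thus take $\mu=1$ and any convenient value of $\sigma$.

### A.2 Proof of Proposition 1

It suffices to treat $d=1$, since we can add $\frac12\sum_{i\ge2}x_i^2$. For $\theta\in\{\pm1\}^N$ and $0\le i\le N$, let

$$r_i=8^i,\qquad c_i=\frac13\sum_{j>i}\theta_jr_j,\qquad S_i=[c_i-2r_i,\,c_i+2r_i].$$

With $\psi(u)=\min\{1,(2-|u|)_+\}$, define $f_\theta$ by

$$f_\theta'(x)=\frac32x-\frac12\sum_{i=1}^N\theta_ir_i\,\psi\Big(\frac{x-c_i}{r_i}\Big).$$

Since $c_{i-1}=c_i+\theta_ir_i/3$ and $2r_{i-1}=r_i/4$, we have

$$S_{i-1}\subset\{x:0<\theta_i(x-c_i)<r_i\}.\tag{4}$$

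Hence at most one term of the sum has a nonzero slope at any point, and $f_\theta''\in[1,2]$ almost everywhere. All the factors $\psi$ equal $1$ at $c_0$, so $f'_\theta(c_0)=0$.

Let $z=i$ with probability $r_i^{-2}$ for $1\le i\le N$, and let $z=0$ otherwise. If $z=0$, the field is $f_\theta'$. If $z=i$, let $\theta^\pm$ be $\theta$ with its $i$-th coordinate set to $\pm1$. The field is then $f'_{\theta^+}$ on $[c_i,\infty)$ and $f'_{\theta^-}$ on $(-\infty,c_i)$.

When $z=i$, the error is at most $\sum_{j\le i}r_j\le\frac87r_i$, and it vanishes outside $S_i\cap\{\theta_i(x-c_i)\le0\}$. These sets are disjoint by (4). Lemma 1 therefore gives both error bounds with $\sigma^2=4/3\ge(8/7)^2$.

Draw $\theta$ uniformly. When $z=i$, the field does not depend on $\theta_i$, and the two possible minimizers are $2r_i/3$ apart. The conditional expected excess risk is thus at least $r_i^2/18$. Summing over $i$ gives $\varepsilon_{\rm sc}\ge N/18=N\sigma^2/24$. ∎

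### A.3 Proof of Proposition 2

We may assume $\kappa\le e^{\sqrt d}$. Indeed, for larger $\kappa$ part (a) follows from the case $\kappa=e^{\sqrt d}$, in which $\omega\le C$.

We may also assume $d\ge d_0$, for a constant $d_0$ depending only on $p$. To see this, take $f_\pm(x)=\frac12\|x\mp e_1\|^2$, where $e_1$ is the first basis vector. Let the field be $x\mapsto x$ with probability $4\delta$, and the exact gradient otherwise. Then $\sigma^p=4\delta$ and $\varepsilon^\delta_{\rm sc}\ge1/2$. For $\delta=1/4$ we also have $\varepsilon_{\rm sc}\ge1/2$. This proves both parts when $d$, and hence $\kappa$, is bounded.

**Step 1: the objectives.** Let $A\ge1$ be a universal constant, fixed below. Let $k\ge3$ satisfy $d2^{-k}\ge4$. Set

$$\alpha_j=\max(2^{-j},\kappa^{-1/2})\quad(1\le j\le k-2),\qquad\alpha_{k-1}=\alpha_k=1.$$

Starting from $b_0=1$, define

$$b_j=\frac{b_{j-1}}{1+A\alpha_j},\qquad\gamma_j=b_{j-1}-b_j=A\alpha_jb_j,\qquad\phi_j=\sum_{i=j}^k\alpha_ib_i,\qquad w_j=\frac{\phi_j}{\gamma_j}.$$

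Telescoping gives $\phi_j\le b_{j-1}/A$, hence $w_j\le2/(A\alpha_j)$.

Fix orthogonal subspaces $E_1,\dots,E_k$ of $\mathbb R^d$ with dimensions $d_j=\lfloor d2^{-j}\rfloor$. For a tuple $v$ of unit vectors $v_j\in E_j$, put $u_0=1$ and $u_j=\langle v_j,x\rangle/\sqrt{\alpha_j}$, and define

$$H_v(x)=\sum_{j=1}^kw_j\big(u_{j-1}-u_j-\gamma_j/2\big)_+^2+\frac\kappa A\big(u_{k-1}-u_k-\gamma_k\big)_+^2 .$$

We call the terms of the sum *links*, and the last term the *penalty*. Let $\chi$ be a radial cutoff with a fixed smooth profile, equal to $1$ for $\|x\|\le2$ and to $0$ for $\|x\|\ge3$. The objective is

$$f_v(x)=\frac12\|x\|^2+\chi(x)H_v(x)+\frac\kappa8(\|x\|-1)_+^2 .$$

Each link is convex and $(8\kappa/A)$-smooth, and links of equal parity act on orthogonal subspaces. The penalty is convex and $(4\kappa/A)$-smooth. Thus $H_v$ is convex and $(20\kappa/A)$-smooth.

Only the first link is active at $0$, so $H_v(0)\le4/A$ and $\|\nabla H_v(0)\|\le12/A$. Hence $H_v$ and $\|\nabla H_v\|$ are at most $C\kappa/A$ on the ball of radius $3$. It follows that $\nabla(\chi H_v)$ is $(C\kappa/A)$-Lipschitz on $\mathbb R^d$, with $C$ independent of $A$ and $k$. We fix $A$ so that this Lipschitz constant is at most $\kappa/8$.

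The Hessian of the last term of $f_v$ lies between $0$ and $\frac\kappa4I$, and is at least $\frac\kappa8I$ where $\|x\|\ge2$. Therefore $I\preceq\nabla^2f_v\preceq(1+3\kappa/8)I\preceq\kappa I$ almost everywhere. As $\nabla f_v$ is Lipschitz, $f_v$ is $1$-strongly convex and $\kappa$-smooth.

Let $x_v^*=\sum_j\sqrt{\alpha_j}\,b_jv_j$, so that $u_j=b_j$ at this point and $\|x_v^*\|^2\le\phi_1\le1$. The penalty and its gradient vanish there. The derivative in $u_j$ of $\frac12\|x\|^2$ plus the links is $\alpha_jb_j-\phi_j+\phi_{j+1}=0$, where $\phi_{k+1}=0$. So $x^*_v$ minimizes both this convex function and $f_v$. In particular,

$$f_v(x)-f_v^*\ge\frac\kappa A(u_{k-1}-u_k-\gamma_k)_+^2\qquad\text{for }\|x\|\le2.\tag{5}$$

**Step 2: one field for two objectives.** Let $0<\beta_1\le\dots\le\beta_k=\sqrt2$ and $\rho_j=1-\beta_j^2/2$. Given $v$, its *random partner* $v'$ is defined by

$$v_j'=\rho_jv_j+\sqrt{1-\rho_j^2}\;n_j,$$

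where the $n_j$ are independent uniform unit vectors of $E_j\cap v_j^\perp$. Thus $\|v_j-v_j'\|=\beta_j$. When $v$ is uniform, each $(v_j,v_j')$ has the rotation-invariant law on pairs with inner product $\rho_j$. The pair $(v,v')$ is then exchangeable.

Set $\tau_j=(2+2A)^{-4j}$, $y_j=\langle v_j,x\rangle$ and $y'_j=\langle v'_j,x\rangle$. Let $m=m(x)$ be the largest $j$ with $\max(|y_j|,|y_j'|)\ge\tau_j$, and let $m=0$ if there is none. Define

$$G_{v,v'}(x)=\begin{cases}\nabla f_{v'}(x)&\text{if }m\ge1\text{ and }|y'_m|>|y_m|,\\ \nabla f_v(x)&\text{otherwise.}\end{cases}$$

The two gradients agree for $\|x\|\ge3$. Their difference is $(\kappa/4)$-Lipschitz, so its norm is always at most $\kappa$. We claim that there is a universal $\Gamma\ge2$ such that, for $\|x\|\le3$,

$$\|\nabla f_v(x)-\nabla f_{v'}(x)\|\le\Gamma^{m+1}\beta_{m+1}\qquad\text{if }m\le k-2,\tag{6}$$

$$\mathbb P\big(|y_j'|\ge\max(\tau_j,|y_j|)\ \big|\ v\big)\le2\exp(-d\beta_j^2/\Gamma^j).\tag{7}$$

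To prove (6), note that $\gamma_j\ge(2+2A)^{-j}$. Hence $\tau_j/\sqrt{\alpha_j}$ is at most $\gamma_j/4$, and at most $\gamma_{j+1}/4$ when $j<k$. For both $v$ and $v'$, the links $j\ge m+2$ and the penalty therefore vanish near $x$.

The affine argument of link $j$ and its gradient are bounded by $C2^{j/2}$. They change by at most $C2^{j/2}\beta_j$ when $v$ is replaced by $v'$. Since $w_j\le2^{j+1}$, the link and its gradient change by at most $C4^j\beta_j$. Summing over $j\le m+1$ and applying the product rule to $\chi H_v$ gives (6).

The event in (7) implies $(1-\rho_j)\tau_j\le(1-\rho_j)|y_j'|\le\sqrt{1-\rho_j^2}\,|\langle n_j,x\rangle|$. It therefore implies $|\langle n_j,x\rangle|\ge\tau_j\beta_j/2$. On the unit sphere of $\mathbb R^n$, the points whose first coordinate is at least $t\ge0$ have measure at most $e^{-nt^2/2}$ (Ball, 1997, Lemma 2.2). So the probability is at most $2\exp(-(d_j-1)\tau_j^2\beta_j^2/72)$. As $d_j-1\ge d2^{-j-1}$, this gives (7).

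**Step 3: choice of the distances.** Fix $\lambda\in\{1,1/\kappa\}$. Let $K_*\ge1$ be a large constant depending only on $p$. In particular, we require $e^{\sqrt K}\ge\max(\Gamma^3K,K^2)$ for all $K\ge K_*$. Define

$$K_1=K_*\log(e/\lambda),\qquad K_{j+1}=\min\big(e^{\sqrt{K_j}},\,d^{3/4}\big).$$

Let $k-1$ be the first index at which this sequence equals $d^{3/4}$. Redefine $K_k=2d$, and set $\beta_j=\sqrt{K_j/d}$.

For $d\ge d_0$ we have $K_1\le K_*(1+\sqrt d)<d^{3/4}$, so $k\ge3$. Two uncapped steps map $K$ to at least $e^K$, so $k\le2\log^*d+2$. In particular $d2^{-k}\ge4$ for $d\ge d_0$.

If $G_{v,v'}(x)\ne\nabla f_v(x)$, then $m\ge1$ and the event in (7) holds for $j=m$. Thus, for all $v$ and $x$,

$$\mathbb E\big[\|G_{v,v'}(x)-\nabla f_v(x)\|^p\,\big|\,v\big]\le d^{-p/2}\sum_{m=1}^{k-2}2\,\Gamma^{p(m+1)}\exp\Big(\frac p2\sqrt{K_m}-\frac{K_m}{\Gamma^m}\Big)+4\kappa^p\exp\Big(-\frac{d^{3/4}}{\Gamma^k}\Big).$$

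For $m\le k-2$ we have $K_m\ge K_1\Gamma^{3(m-1)}$. Hence, if $K_*$ is large enough, $K_m/(3\Gamma^m)$ exceeds each of

$$\frac p2\sqrt{K_m},\qquad p(m+1)\log\Gamma+(m+2)\log2,\qquad\log(1/\lambda).$$

The $m$-th summand is then at most $2^{-m-1}\lambda$. The last term is at most $\frac12\lambda d^{-p/2}$ for $d\ge d_0$, because $\Gamma^k=d^{o(1)}$ and $\kappa^p/\lambda\le e^{(p+1)\sqrt d}$. We obtain

$$\mathbb E\big[\|G_{v,v'}(x)-\nabla f_v(x)\|^p\,\big|\,v\big]\le\lambda\,d^{-p/2}.\tag{8}$$

Now fix $v'$ and let $v$ be its random partner. The same computation applies, except that the case $m=0$ adds at most $(\Gamma\beta_1)^p$. Hence

$$\mathbb E\big[\|G_{v,v'}(x)-\nabla f_{v'}(x)\|^p\,\big|\,v'\big]\le C_p\Big(\frac{\log(e/\lambda)}d\Big)^{p/2}.\tag{9}$$

**Step 4: separation.** Let $b=b_k$. Since $\sum_j\alpha_j\le3+k/\sqrt\kappa$, we have

$$b^2\ge\exp\Big(-2A\sum_j\alpha_j\Big)\ge c\,e^{-C\omega}.$$

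Suppose that $f_v(x)-f_v^*\le b^2/128$. Then $\|x-x_v^*\|\le b/8$, and so $\|x\|\le2$. Recall that $b_{k-1}=(1+A)b$. For $d\ge d_0$,

$$\langle v_k',x_v^*\rangle=0,\qquad\langle v'_{k-1},x_v^*\rangle=b_{k-1}\big(1-\tfrac12d^{-1/4}\big)\ge b_{k-1}-b/8 .$$

Therefore $y'_{k-1}-y'_k-\gamma_k\ge b-3b/8\ge b/2$, and (5) gives $f_{v'}(x)-f^*_{v'}\ge\kappa b^2/(4A)$. So, for a universal $c_0>0$, every $x$ satisfies

$$f_v(x)-f_v^*\ge c_0b^2\qquad\text{or}\qquad f_{v'}(x)-f_{v'}^*\ge c_0\kappa b^2.\tag{10}$$

**Step 5: the oracles.** We apply Lemma 1 with $\theta=(\iota,v)$, where $\iota\in\{0,1\}$ and $f_\theta=f_v$. The seed $z$ contains a uniform variable and one standard Gaussian vector in each $E_j$. Projecting and normalizing these vectors yields a random partner $\tilde v$ of $v$. (On the null event where this fails, the error is set to zero.)

With probability $q_\iota$, the field is $G_{v,\tilde v}$ if $\iota=0$ and $G_{\tilde v,v}$ if $\iota=1$. Otherwise it is $\nabla f_v$.

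Fix an algorithm, and let $X$ be its output on $G_{v,v'}$, where $v$ is uniform and $v'$ is its partner. Let $\pi_0$ and $\pi_1$ be the probabilities that $X$ satisfies the first and the second inequality of (10). Non-termination counts for both, so $\pi_0+\pi_1\ge1$. Under a uniform prior on the tuple in $\theta$, exchangeability gives the following.

- For $\iota=0$, the excess risk is at least $c_0b^2$ with probability at least $q_0\pi_0$.
- For $\iota=1$, it is at least $c_0\kappa b^2$ with probability at least $q_1\pi_1$.

For (a), take $\lambda=1$ and $q_0=q_1=4\delta$. One of the two probabilities is at least $2\delta$, so $\varepsilon^\delta_{\rm sc}\ge c_0b^2$. By (8) and (9), we may take $\sigma^2=C_p\delta^{2/p}/d$.

For (b), take $q_0=1$ and $\lambda=q_1=1/\kappa$. The two expected excess risks sum to at least $c_0b^2$, so $\varepsilon_{\rm sc}\ge c_0b^2/2$. By (8) and (9), we may take $\sigma^2=C_p\kappa^{-2/p}\log(e\kappa)/d$.

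Both claims now follow from $b^2\ge ce^{-C\omega}$. ∎

## B Proofs of Section 3.2

Let $f=\mathcal L/\mu$, which is $1$-strongly convex and $\kappa$-smooth, and let $x^*$ be its minimizer. Fix any $\sigma>\sigma_{\mathcal G,p}/\mu$. For a suitable estimator $\varphi$, which does not depend on the loss,

$$\hat g(x)=\nabla f(x)+\zeta(x,z),\qquad\sup_x\mathbb E\|\zeta(x,z)\|^p\le\sigma^p.\tag{11}$$

We bound the excess risk of $f$ in terms of $\sigma$. Proposition 3 follows on multiplying by $\mu$ and letting $\sigma$ decrease to $\sigma_{\mathcal G,p}/\mu$.

### B.1 Comparison with an ideal run

Write the answers of Phase 1 as $Y_t=\hat g(x_t)+\nu_tN_t$, with $x_0=0$, $\nu_0=s$, and $\nu_t=s\sqrt T$ otherwise. Each $x_t$ and $\nu_t$ is a function of the earlier answers, and $\sum_t\nu_t^{-2}\le2/s^2$.

Let $Q$ be the law of $(z,Y)$. Let $P$ be its law in the *ideal run*, where $Y_t=\nabla f(x_t)+\nu_tN_t$. Under $P$, the variables $Y$ and $z$ are independent.

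**Lemma 2.** *Every event $E$ satisfies $Q(E)\le2P(E)+C_p(\sigma/s)^p$.*

*Proof.* Number the queries consecutively. Let $a_t=\zeta(x_t,z)/\nu_t$, with $a_t=0$ after the last query, and let $V=\sum_t\|a_t\|^2$. Conditioning on $Y$ and using Minkowski's inequality and (11),

$$\mathbb E_PV^{p/2}\le(2\sigma^2/s^2)^{p/2}.\tag{12}$$

The Burkholder–Davis–Gundy inequality (Revuz and Yor, 1999, Theorem IV.4.1) provides a constant $B_p$ such that $\|\sup_u|M_u|\|_{L^p}\le B_p\|\langle M\rangle_\infty^{1/2}\|_{L^p}$ for every continuous local martingale started at $0$. Set

$$v_0=\frac1{4B_p^2},\qquad \tilde a_t=a_t\,\mathbf 1\Big\{\sum_{i\le t}\|a_i\|^2\le v_0\Big\}.$$

The vector $\tilde a_t$ is determined by $z$ and the answers before step $t$. Moreover $\sum_t\|\tilde a_t\|^2\le\min(V,v_0)$.

Under $P$, realize $N_t=W_{t+1}-W_t$ for a Brownian motion $W$ independent of $z$. Let $\Lambda_u$ be the stochastic exponential of $\int_0^u\langle\tilde a_{\lfloor r\rfloor},dW_r\rangle$. This integral has bounded quadratic variation, so $\Lambda_u$ is a martingale bounded in $L^p$. Its terminal value is

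$$\Lambda=\exp\Big(\sum_t\langle\tilde a_t,N_t\rangle-\frac12\sum_t\|\tilde a_t\|^2\Big).$$

Let $D=\sup_u|\Lambda_u-1|$, which is in $L^p$ by Doob's inequality. Since $\langle\Lambda\rangle_\infty\le(1+D)^2\min(V,v_0)$, we get $\|D\|_{L^p}\le B_p\|\sqrt V\|_{L^p}+\frac12\|D\|_{L^p}$. Hence

$$\mathbb E_P|\Lambda-1|^p\le(2B_p)^p\,\mathbb E_PV^{p/2}.\tag{13}$$

On $\{V\le v_0\}$, the variable $\Lambda$ equals the Gaussian likelihood ratio $dQ/dP$. The probability measures $Q$ and $\Lambda P$ thus agree on this set, and so they give the same mass to its complement. With $E'=E\cup\{V>v_0\}$,

$$Q(E)\le\mathbb E_P[\Lambda\mathbf 1_{E'}]\le2P(E')+\mathbb E_P[\Lambda\mathbf 1\{\Lambda>2\}]\le2P(E)+2P(V>v_0)+2\,\mathbb E_P|\Lambda-1|^p.$$

We conclude with (12), (13) and Markov's inequality. ∎

### B.2 The first phase

The ideal run is stochastic gradient descent with weighted averaging. Its analysis follows Lacoste-Julien et al. (2012) and Harvey et al. (2019).

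**Lemma 3.** *Let $d_\eta=d+\log(1/\eta)$. Under $P$, we have $f(\bar x)-f^*\le100\,d_\eta s^2$ with probability at least $1-3\eta$.*

*Proof.* Let $r_t=\|x_t-x^*\|^2$, $\Delta_t=f(x_t)-f^*$ and $w_t=s\sqrt TN_t$. We have $\langle\nabla f(x_t),x_t-x^*\rangle\ge\Delta_t+r_t/2$ and $\|\nabla f(x_t)\|^2\le2\kappa\Delta_t$. Since $4/t\le1/(4\kappa)$,

$$r_{t+1}\le\Big(1-\frac4t\Big)r_t-\frac4t\Delta_t-\frac8t\langle w_t,x_t-x^*\rangle+\frac{32}{t^2}\|w_t\|^2 .$$

Multiply by $t^2/4$, use $t^2-4t\le(t-1)^2-2t$, and sum over $t$. This gives

$$\sum_{t=t_0}^Tt\Delta_t\le\frac{t_0^2}4\|x^*\|^2+\sum_{t=t_0}^TZ_t+8\sum_{t=t_0}^T\|w_t\|^2,\qquad Z_t=-2t\langle w_t,x_t-x^*\rangle-\frac{tr_t}2 .$$

Condition on $Y_0$, which fixes $T$, and let $\lambda=1/(4T^2s^2)$. Given the past, $e^{\lambda Z_t}$ has expectation $\exp(2\lambda^2t^2Ts^2r_t-\lambda tr_t/2)\le1$. Thus $\sum_tZ_t\le4T^2s^2d_\eta$ with probability at least $1-\eta$.

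By Chernoff's bound, a $\chi^2_n$ variable is at most $2n+4\log(1/\eta)$ with probability at least $1-\eta$. So, outside a further event of probability $2\eta$, we have $\sum_t\|w_t\|^2\le4T^2s^2d_\eta$ and $\|N_0\|^2\le4d_\eta$.

Finally, $\|x^*\|\le\|\nabla f(0)\|\le\|Y_0\|+s\|N_0\|$. The choice of $T$ then gives $t_0\|x^*\|/T\le s(1+\|N_0\|/2)\le2s\sqrt{d_\eta}$. Altogether $\sum_tt\Delta_t\le37\,T^2s^2d_\eta$. Since $T\ge2t_0$, we have $\sum_tt\ge3T^2/8$, and Jensen's inequality concludes. ∎

### B.3 The second phase

**Lemma 4.** *Let $s\ge\sigma\eta^{-1/p}$ and $\epsilon\ge ds^2$. Start Phase 2 at a deterministic point $x_0$ with $f(x_0)-f^*\le\epsilon$. With probability at least $1-2\eta$, its output has excess risk at most $21\,\epsilon\,e^{-k/\sqrt\kappa}$.*

*Proof.* If $k<\max(4,\sqrt\kappa)$, then $k/\sqrt\kappa\le3$ and the claim holds for $x_0$ itself. Assume from now on that $k\ge4$ and $\kappa\le k^2$. Then

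$$\kappa dh^2\le k^2e^{-2k}\epsilon\le e^{-k}\epsilon.\tag{14}$$

*A reference trajectory.* The function $f_h(x)=\mathbb Ef(x+hN)$, with $N$ standard Gaussian, is $1$-strongly convex and $\kappa$-smooth. It satisfies $0\le f_h-f\le\kappa dh^2/2$. Let $(x_j,y_j)$ be the deterministic sequence obtained by replacing the average in step 6 with $\nabla f_h(y_j)$. This is the constant-momentum accelerated method, for which (Nesterov, 2004, Section 2.2.1)

$$f_h(x_k)-f_h^*\le(1-\kappa^{-1/2})^k\Big(f_h(x_0)-f_h^*+\frac12\|x_0-\arg\min f_h\|^2\Big).$$

The bracket is at most $2(f_h(x_0)-f_h^*)\le4\epsilon$. With (14), this gives $f(x_k)-f^*\le5\epsilon e^{-k/\sqrt\kappa}$.

*A good event for the seed.* By (11) and the inequalities of Jensen and Markov, with probability at least $1-\eta$,

$$\frac1k\sum_{j<k}\mathbb E_N\|\zeta(y_j+hN,z)\|^2\le s^2.$$

Fix such a $z$, and suppose that $\|y-y_j\|\le ah$. The density of $\mathcal N(y,h^2I)$ with respect to $\mathcal N(y_j,h^2I)$ has fourth moment at most $e^{6a^2}$. Hölder's inequality with exponents $4/3$ and $4$ yields

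$$\big(\mathbb E_N\|\zeta(y+hN,z)\|^{3/2}\big)^{2/3}\le m:=\sqrt k\,s\,e^{a^2}.$$

Take $M$ independent copies of $\|\zeta(y+hN,z)\|$. The probability that one of them exceeds $Mm$ is at most $M^{-1/2}$. After truncation at $Mm$, they have mean at most $m$ and second moment at most $\sqrt M\,m^2$. By Chebyshev's inequality, their average is therefore at most $2m$ with probability at least $1-2M^{-1/2}$.

Also, $\nabla f(y+hN)$ has total variance at most $\kappa^2h^2d$. Hence, with probability at least $1-2M^{-1/2}-d/M\ge1-\eta/k$,

$$\Big\|\frac1M\sum_{i=1}^M\hat g(y+hN_{j,i})-\nabla f_h(y)\Big\|\le\kappa h+2\sqrt k\,s\,e^{a^2}.\tag{15}$$

*Growth of the deviation.* Let $a_0=k$ and $a_{j+1}=\exp(\exp a_j)$. We show by induction that, outside an event of probability $j\eta/k$, both $\|\hat x_j-x_j\|$ and $\|\hat y_j-y_j\|$ are at most $a_jh$.

Given $z$, the point $\hat y_j$ is independent of the vectors $N_{j,i}$. So (15) applies with $y=\hat y_j$ and $a=a_j$. The map $y\mapsto y-\nabla f_h(y)/\kappa$ is nonexpansive and $s=he^k$. Therefore

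$$\|\hat x_{j+1}-x_{j+1}\|\le h\big(a_j+1+2\sqrt k\,e^{k+a_j^2}\big),\qquad\|\hat y_{j+1}-y_{j+1}\|\le h\big(3a_j+2+4\sqrt k\,e^{k+a_j^2}\big).$$

As $a_j\ge k\ge4$, both bounds are at most $he^{2a_j^2}\le ha_{j+1}$. This completes the induction.

Now $a_k\le\mathrm{tow}(3k)$ and $3k+1<\log^*d$, so $a_k^2\le\mathrm{tow}(3k+1)<d$. Thus $\|\hat x_k-x_k\|^2\le dh^2$. By smoothness and (14),

$$f(\hat x_k)-f^*\le2\big(f(x_k)-f^*\big)+\kappa\|\hat x_k-x_k\|^2\le11\,\epsilon\,e^{-k/\sqrt\kappa}.\qquad∎$$

### B.4 Proof of Proposition 3

**Proof of (2).** Take $\eta=\delta/20$ and $s=C_p\sigma\delta^{-1/p}$. Choose the constant so that $s\ge\sigma\eta^{-1/p}$ and the last term in Lemma 2 is at most $\delta/2$. Append the Gaussian vectors of Phase 2 to the seed $z$. This preserves (11), and makes the output of Algorithm 1 a function of $(z,Y)$.

Under $P$, the point $\bar x$ is independent of $z$. Apply Lemma 3, and then Lemma 4 conditionally on $\bar x$, with $\epsilon=100\,d_\eta s^2$. The excess risk exceeds $2100\,d_\eta s^2e^{-k/\sqrt\kappa}$ with $P$-probability at most $5\eta=\delta/4$. By Lemma 2, the same event has probability at most $\delta$ in the real run. Since $e^{-k/\sqrt\kappa}\le e^{1-\omega/4}$, this proves (2).

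**Proof of (3).** For $i\ge0$, let $X_i$ be the output of the above algorithm with $\delta_i=2^{-pi}/(2\kappa)$ in place of $\delta$. Its guarantee is

$$\epsilon_i=C_p\big(d+\log(1/\delta_i)\big)e^{-\omega/4}\sigma^2\delta_i^{-2/p}.$$

Let $r_i=\sqrt{2\epsilon_i}$. Then $r_{i+1}\ge2r_i$ and $\epsilon_i\le4^i(1+pi)\epsilon_0$. As $de^{-\omega/4}\ge c$, we may enlarge $C_p$ so that $r_i\ge\sigma\delta_i^{-1/p}$.

The algorithm computes $I=\min\{i:r_i\ge\|\hat g(0)\|\}$ and sets $U_{I+1}=0$. For $i=I,\dots,0$, it sets

$$U_i=\begin{cases}X_i&\text{if }\|X_i-U_{i+1}\|\le2r_{i+1},\\ U_{i+1}&\text{otherwise,}\end{cases}$$

and it returns $U_0$. Only finitely many $X_i$ are computed.

Call $i$ *good* if $f(X_i)-f^*\le\epsilon_i$ and $\|\zeta(0,z)\|\le r_i$. This fails with probability at most $2\delta_i$, and a good index satisfies $\|X_i-x^*\|\le r_i$. Let $J$ be the least index such that all $i\ge J$ are good. It is almost surely finite by the Borel–Cantelli lemma, and $\mathbb P(J=i)\le2\delta_{i-1}$ for $i\ge1$. There are two cases.

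- If $J\le I$, then $\|x^*\|\le\|\nabla f(0)\|\le2r_I\le r_{I+1}$. Downward induction gives $U_i=X_i$ for $J\le i\le I$. Hence $\|U_0-x^*\|\le r_J+2\sum_{i=1}^Jr_i\le5r_J$.
- If $J>I$, then $\|U_0\|\le4r_{I+1}\le4r_J$ and $\|x^*\|\le r_I+r_J$. Hence $\|U_0-x^*\|\le6r_J$.

So the excess risk is at most $\epsilon_0$ when $J=0$. By smoothness, it is at most $36\kappa\epsilon_J$ otherwise. For $p>2$,

$$\mathbb E[f(U_0)-f^*]\le\epsilon_0\Big(1+36\sum_{i\ge1}2^{-p(i-1)}4^i(1+pi)\Big)\le C_p\,\epsilon_0,$$

which is (3). ∎

**Proof of Theorem 1.** Part 1 follows from Proposition 2(a) and (2), since $\log(1/\delta)\le2d$. Part 2 follows from Proposition 2(b) and (3), since $\log\kappa\le d$. Part 3 follows from Proposition 1 as $N\to\infty$. ∎

## C Proofs of Section 4

**Proof of Proposition 4.** We use the empirical mean as estimator. Its bias is at most $2B\,d_{\rm TV}(\mathcal D,\mathcal D')$. The centered vectors $X_i=g(\xi_i)-\mathsf E_{\mathcal D'}(g)$ have norm at most $2B$.

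Under pairwise independence, $\mathbb E\|\sum_iX_i\|^2\le4nB^2$. Under 4-wise independence, $\mathbb E[\langle X_i,X_j\rangle\langle X_k,X_l\rangle]$ vanishes whenever some index occurs only once. At most $3n^2$ terms remain, so $\mathbb E\|\sum_iX_i\|^4\le3n^2(2B)^4$. Thus

$$\sigma_{\mathcal G,p}\le2B\,d_{\rm TV}(\mathcal D,\mathcal D')+\frac{3B}{\sqrt n}$$

for $p=2$ and $p=4$ respectively, and Proposition 3 gives both upper bounds.

For the last claim, consider the countable family of functions $\pm Be_1\mathbf 1\{\xi\notin S\}$, where $S$ is a finite union of rational intervals with total length at most $1/2$. For every sample, some such $S$ contains all the sample points. The two corresponding functions give the same observation, and their means are at least $B$ apart. Every estimator thus errs by at least $B/2$ on one of them. ∎

**Proof of Proposition 5.** We use the median selection rule of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). Let $\sigma>\sigma_{\lfloor n/(2p)\rfloor}$. From disjoint groups of seeds, form $2p$ independent estimates of $\mathsf E_{\mathcal D}(g)$, each with mean square error at most $\sigma^2$. Around each estimate, consider the smallest closed ball that contains more than $p$ of the estimates. Select the first estimate whose ball has minimal radius.

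If more than $p$ estimates have error at most $t$, the selected ball has radius at most $2t$ and contains one of them. The selected estimate then has error at most $3t$. The opposite event has probability at most $2^{2p}(\sigma/t)^{2p}$.

The error therefore exceeds $6\sigma u$ with probability at most $u^{-2p}$, and its $p$-th moment is at most $2(6\sigma)^p$. So $\sigma_{\mathcal G,p}\le8\,\sigma_{\lfloor n/(2p)\rfloor}$ for the oracle $\mathsf O_n$, and (3) concludes. ∎
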